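# A Short Proof of Identifiability for Multi-View ICA with Shared and Individual Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-view independent component analysis (ICA), each view is a noisy linear mixture of sources common to all views and sources of its own. Pandeva and Forré proved that the law of the views determines the numbers of sources, the noise levels and, up to sign and permutation, the mixing matrices and source distributions. Their proof rests on the theorems of Kagan–Linnik–Rao and Lévy–Cramér. We give a short proof that needs only linear algebra and basic properties of characteristic functions. Once the views are stacked, the mixing columns can be read off from the rank-one values of a single matrix-valued function. Two covariance identities then fix all scales.

## 1 Introduction

ICA seeks independent latent signals behind observed linear mixtures (Comon, 1994). When several subjects or laboratories measure the same system, some signals appear in every data set and others in only one. Pandeva and Forré (2023) introduced the ShIndICA model for this situation, and their main theorem says that it is identifiable.

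Their proof applies a characterization theorem of Kagan et al. (1973) to each view and then reconciles the answers. That theorem covers sources without moments and mixtures with more sources than sensors, and its proof is correspondingly demanding. ShIndICA has finite variances and mixing matrices of full column rank, which allows a much more direct argument.

**Summary.** Stack all views into one vector $x$ with characteristic function $\phi$, and consider
$$M(t)=\nabla^2\log\phi(t)+\operatorname{Var}(x).$$
Gaussian noise contributes nothing to $M$. A source with mixing column $b$ contributes a multiple of $bb^\top$, and $t$ can be chosen to switch off every source but one. The rank-one values of $M$ therefore reveal the columns. The zero pattern of a column tells whether its source is shared or individual.

**Contributions.**

1. We prove the identifiability theorem from first principles. No ICA identifiability result or characterization of the normal law is quoted, and there is no whitening, reduction to square matrices or matching of sources across views.
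2. We make explicit the conventions under which the theorem holds, and show that independence across views can be weakened to uncorrelatedness.

## 2 Problem Formalization

A *representation* of the views $x_1,\dots,x_D$ has the form
$$x_d=A_d(\tilde s_d+\epsilon_d)=A_{d0}s_0+A_{d1}s_d+A_d\epsilon_d,\qquad d=1,\dots,D,\tag{1}$$
where:

1. $A_d=(A_{d0},A_{d1})\in\mathbb R^{p_d\times k_d}$ is non-random and has rank $k_d$;
2. $\tilde s_d=(s_0^\top,s_d^\top)^\top$ consists of shared sources $s_0\in\mathbb R^c$ and individual sources $s_d\in\mathbb R^{k_d-c}$, and each component is non-normal with mean $0$ and variance $1$;
3. $\epsilon_d\sim\mathcal N(0,\sigma_d^2\mathbb I_{k_d})$ with $\sigma_d\ge0$;
4. the components of $s_0,\dots,s_D,\epsilon_1,\dots,\epsilon_D$ form an independent family.

The matrices may be rectangular, and the noise level may depend on the view. The sources need not have densities or moments beyond the second. We write $\sim$ for equality in distribution. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$.

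## 3 Identifiability Results

Reordering the sources or changing their signs can be absorbed into the mixing matrices. The following result, Theorem 3.1 of Pandeva and Forré (2023), says that nothing else is ambiguous. We prove it in Appendix A.

**Theorem 3.1.** *Let $D\ge2$, and let $x_1,\dots,x_D$ have two representations*
$$A_d(\tilde s_d+\epsilon_d)=x_d=A_d'(\tilde s_d'+\epsilon_d'),\qquad d=1,\dots,D,$$
*the first with $c\ge1$ shared sources. Then $c'=c$. For every $d$ we have $k_d'=k_d$, and there are a permutation matrix $P_d$ and a sign matrix $\Gamma_d$ such that*
$$A_d'=A_dP_d\Gamma_d,\qquad \tilde s_d'\sim\Gamma_d^{-1}P_d^{-1}\tilde s_d,\qquad \sigma_d'=\sigma_d.$$

The proof uses only that the two representations give $(x_1,\dots,x_D)$ the same law.

We have spelled out three conventions that the original statement leaves implicit. The original proof uses all three, and the conclusion is false if any one is dropped.

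*There is a shared source.* Take independent variables $u_d,v_d,w_d$, with $u_d$ uniform on $\{\pm1\}$, $v_d\sim\mathcal N(0,1)$ and $w_d\sim\mathcal N(0,2)$. Then
$$u_d+(v_d+w_d)=\sqrt2\Big(\frac{u_d+v_d}{\sqrt2}+\frac{w_d}{\sqrt2}\Big)$$
gives two representations with $c=0$, whose noise variances are $3$ and $1$. For $c=0$ our proof still identifies all dimensions, and identifies each $A_d$ up to sign, permutation and one scalar.

*Assumption 4 applies across views.* It is assumption 5 of the original model. With no condition across views, a shared source could be relabeled as an individual source of every view. Appendix A.2 shows that a much weaker condition is enough.

*Non-normality holds for each component.* Two normal individual sources in one view could be rotated into each other.

## 4 Related Work

The proof of Pandeva and Forré (2023) is the only one of Theorem 3.1 that we know. It derives a single-view theorem from Kagan et al. (1973, Lemma 10.2.3 and Theorem 10.3.1) and the Lévy–Cramér theorem, and then compares views. Forré (2026) gives complete proofs of these ingredients, using finite differences and Marcinkiewicz's theorem. The covariance identities and final deconvolution in our proof follow Pandeva and Forré.

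Working view by view gives a shared source a separate scale $\lambda_d$ in each view, and cross-covariances yield $\lambda_d\lambda_l=1$ for $d\neq l$. The arXiv version of the original proof concludes that $\lambda_d=\pm1$. This follows for $D\ge3$, but for $D=2$ it takes a further use of non-normality, such as the subtraction of views in Richard et al. (2020, Appendix C.1). After stacking, a shared source has one column and one scale, so this step disappears.

The shortest single-view proofs that we know use the Hessian of the log-density or log-characteristic function (Theis, 2004; see also Hyvärinen et al., 2023). They treat square, noiseless mixtures. Substituting one of them into the original proof would still leave four tasks: reducing to square matrices, checking that noise preserves non-normality, matching sources across views, and equating their scales. Our proof has none of these steps.

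Our tools have clear precedents. The diagonal form of the Hessian is due to Yeredor (2000), and its use for identifiability appears in Theis (2004). Goyal et al. (2014) exploit the fact that Gaussian noise adds only a constant to it. Podosinnikova et al. (2019) search the span of such Hessians for rank-one matrices. The stacked mixing matrix appears in Podosinnikova et al. (2016). The identifiability of the columns under Gaussian noise is also known (Kagan et al., 1973; Davies, 2004). What we add is to evaluate $M$ where it already has rank one, and to apply this once to the stacked views.

## 5 Discussion

The identifiability of ShIndICA reduces to one rank computation and two covariance identities. In the proof of Theorem 3.1, non-normality is used once, to show that each source contributes to $M$. Finite variance and full column rank are essential to the argument, so it does not replace the Kagan–Linnik–Rao theorem for infinite-variance or overcomplete models.

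## Appendix A: Identifiability Results

We use three textbook facts. Characteristic functions determine laws. They multiply over independent sums. When second moments are finite they are $C^2$, with derivatives at $0$ given by the moments. Derivatives of $\log\phi$ are defined wherever $\phi\neq0$, since they do not depend on the local branch of the logarithm.

**Lemma A.1.** *Let $x=Bs+\eta$, where the real matrix $B$ has linearly independent columns $b_1,\dots,b_m$, the components of $s$ are independent and non-normal with mean $0$ and variance $1$, and $\eta\sim\mathcal N(0,\Sigma)$ is independent of $s$ and possibly degenerate. Then the law of $x$ determines $m$, and determines the columns of $B$ up to order and non-zero factors.*

*Proof.* Let $\phi$ and $\phi_j$ be the characteristic functions of $x$ and of the $j$-th component of $s$. Then
$$\phi(t)=e^{-t^\top\Sigma t/2}\prod_j\phi_j(b_j^\top t),\qquad \operatorname{Var}(x)=\Sigma+\sum_jb_jb_j^\top .$$
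Put $g_j(\tau)=1+\frac{d^2}{d\tau^2}\log\phi_j(\tau)$, so that $g_j(0)=0$. Wherever $\phi(t)\ne0$,
$$M(t):=\nabla^2\log\phi(t)+\operatorname{Var}(x)=\sum_j g_j(b_j^\top t)\,b_jb_j^\top.\tag{2}$$
The function $M$ depends only on the law of $x$. It therefore suffices to show that the ranges of its rank-one values are exactly the $m$ distinct lines $\mathbb Cb_j$.

1. Since $B$ has a left inverse, $M(t)=B\operatorname{diag}\big(g_j(b_j^\top t)\big)B^\top$ has rank equal to the number of non-zero terms in (2). So every rank-one value has range $\mathbb Cb_j$ for some $j$.

2. Conversely, fix $j$, and let $J$ be the largest open interval around $0$ on which $\phi_j\neq0$. Suppose that $g_j=0$ on $J$. Integrating twice gives $\phi_j(\tau)=e^{-\tau^2/2}$ on $J$. By continuity $\phi_j$ cannot vanish at a finite endpoint of $J$, so $J=\mathbb R$ and the source is normal, a contradiction.

   Hence $g_j(\tau)\neq0$ for some $\tau\in J$. By linear independence, choose $t$ with $b_j^\top t=\tau$ and $b_l^\top t=0$ for all $l\ne j$. Then $\phi(t)\neq0$, and $M(t)=g_j(\tau)\,b_jb_j^\top$ has range $\mathbb Cb_j$. ∎

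### A.1 Proof of Theorem 3.1

*Proof.* **1. Columns and dimensions.** Stack the views:
$$\begin{pmatrix}x_1\\ \vdots\\ x_D\end{pmatrix}
=\underbrace{\begin{pmatrix}A_{10}&A_{11}&&0\\ \vdots&&\ddots&\\ A_{D0}&0&&A_{D1}\end{pmatrix}}_{B}
\begin{pmatrix}s_0\\ s_1\\ \vdots\\ s_D\end{pmatrix}
+\begin{pmatrix}A_1\epsilon_1\\ \vdots\\ A_D\epsilon_D\end{pmatrix}.$$
The matrix $B$ has full column rank because every $A_d$ does. The same holds for the matrix $B'$ of the second representation. By Lemma A.1, the columns of $B$ and $B'$ agree up to order and non-zero factors.

A shared column is non-zero in all $D\ge2$ views, while an individual column is non-zero only in its own view. Rescaling preserves these patterns, so $c'=c$ and $k_d'=k_d$. After reordering the components within each of $s_0',\dots,s_D'$, we have
$$A_d'=A_d\Lambda_d,$$
where $\Lambda_d$ is diagonal and its leading $c\times c$ block $\Lambda_0$ is the same for every $d$.

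**2. Scales and noise levels.** Compute covariances in both representations:
$$A_{10}A_{20}^\top=\operatorname{Cov}(x_1,x_2)=A_{10}\Lambda_0^2A_{20}^\top,$$
$$(1+\sigma_d^2)A_dA_d^\top=\operatorname{Var}(x_d)=(1+\sigma_d'^{\,2})A_d\Lambda_d^2A_d^\top .$$
Cancelling the outer factors by left inverses gives
$$\Lambda_0^2=\mathbb I_c,\qquad \Lambda_d^2=\rho_d^2\,\mathbb I_{k_d},\qquad\text{where }\rho_d:=\sqrt{\frac{1+\sigma_d^2}{1+\sigma_d'^{\,2}}}.\tag{3}$$
Since $\Lambda_0$ is a non-empty block of $\Lambda_d$, we get $\rho_d=1$. Thus $\sigma_d'=\sigma_d$ and $\Lambda_d$ is a sign matrix. In the original ordering, $A_d'=A_dQ_d$ for a signed permutation matrix $Q_d=P_d\Gamma_d$.

**3. Source distributions.** Applying a left inverse of $A_d$ to $x_d$ gives
$$\tilde s_d+\epsilon_d\sim Q_d\tilde s_d'+Q_d\epsilon_d'.$$
As $Q_d$ is orthogonal, both noise terms have law $\mathcal N(0,\sigma_d^2\mathbb I_{k_d})$. Its characteristic function has no zeros, and dividing by it yields $\tilde s_d\sim Q_d\tilde s_d'$. ∎

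### A.2 Additional Results

The following extension is not needed for Theorem 3.1. It shows that a second-order condition across views is enough.

**Theorem A.2.** *Theorem 3.1 remains true if assumption 4 is replaced, in both representations, by the following two conditions:*

1. *for each $d$, the components of $(\tilde s_d,\epsilon_d)$ are independent;*
2. *for $d\neq l$, the vectors $(s_d,\epsilon_d)$ and $(s_l,\epsilon_l)$ are uncorrelated.*

*Proof.* Lemma A.1, applied to each view, gives $k_d'=k_d$ and $A_d'=A_dQ_d$, where $Q_d$ has exactly one non-zero entry in each row and column. Comparing variances gives $Q_dQ_d^\top=\rho_d^2\mathbb I_{k_d}$, with $\rho_d$ as in (3). So these entries are $\pm\rho_d$.

Fix $d\ne l$. The matrix $\operatorname{Cov}(x_d,x_l)=A_{d0}A_{l0}^\top$ has rank $c$, so $c'=c$. Comparing its two expressions gives
$$E=Q_dEQ_l^\top,\qquad E=\begin{pmatrix}\mathbb I_c&0\\0&0\end{pmatrix}\in\mathbb R^{k_d\times k_l}.$$
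The top left entry shows that, for some $j\le c$, the numbers $\alpha=(Q_d)_{1j}$ and $\beta=(Q_l)_{1j}$ satisfy $\alpha\beta=1$.

Let $g$ and $J$ be the function and interval attached to the source $s_{01}$ in the proof of Lemma A.1, and let $h$ be the function attached to $s_{0j}'$. Apply (2) to the first coordinate of $\tilde s_d+\epsilon_d\sim Q_d(\tilde s_d'+\epsilon_d')$, and likewise in view $l$. This gives
$$g(\tau)=\alpha^2h(\alpha\tau)=\beta^2h(\beta\tau),\qquad \tau\in J.$$
If $|\alpha|<1$, then $q=\alpha/\beta=\alpha^2$ lies in $(0,1)$, and for every $\tau\in J$,
$$g(\tau)=q^2g(q\tau)=\dots=q^{2n}g(q^n\tau)\longrightarrow0.$$
So $g=0$ on $J$, which step 2 of the lemma excludes. By symmetry, $|\beta|<1$ is also impossible. Hence $\rho_d=|\alpha|=1$, so $\sigma_d'=\sigma_d$ and $Q_d$ is a signed permutation matrix. Step 3 of Appendix A.1 now applies unchanged. ∎
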